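# Nonstationary Limit Points of the Cautious BFGS Method in Trust Region and Line Search Form

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cautious BFGS formula updates the Hessian approximation only when the observed curvature is at least $\varepsilon\|g_k\|^\alpha$. For nonconvex functions, the convergence theorems for the line search method of Li and Fukushima and the filter trust region method of Qu, Ding and Wang give $\liminf\|g_k\|=0$. We show that, unless further assumptions such as a bound on the matrices are made, this cannot be improved to $\lim\|g_k\|=0$. For either method and all $\varepsilon,\alpha>0$, we construct a coercive $C^2$ function of two variables with bounded Hessian, and a run with unit steps, in which all but $O(\log^2K)$ of the first $K$ gradients have norm at least one. The line search may be of Armijo type or, with a suitable initial matrix, of weak Wolfe type. For $\alpha\ge2$, we also give a coercive polynomial of degree 14 in three variables on which the Li–Fukushima method has four nonstationary limit points. Its unit steps satisfy the strong Wolfe conditions whenever the Armijo constant is at most $0.16$. The matrices are unbounded in both examples.

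**Keywords:** unconstrained optimization; cautious BFGS update; adaptive trust region; nonmonotone line search; counterexample

## 1. Introduction

We study quasi-Newton methods for the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is of class $C^2$ and need not be convex. For iterates $x_k$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

In 1976, Powell [1] proved that the BFGS method with a Wolfe line search converges on convex functions. Examples by Powell [2], Dai [3] and Mascarenhas [4] show that it can fail without convexity. Dai [5] and Mascarenhas [6] later gave polynomial examples, and Diao [7] recently treated arbitrary strong Wolfe constants.

In 2001, Li and Fukushima [8] introduced the cautious BFGS (CBFGS) formula

$$B_{k+1}=\begin{cases}B_k-\dfrac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\dfrac{y_ky_k^T}{y_k^Ts_k},&\text{if }\dfrac{y_k^Ts_k}{\|s_k\|^2}\ge\varepsilon\|g_k\|^\alpha,\\[2mm]B_k,&\text{otherwise},\end{cases}\tag{2}$$

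with $\varepsilon,\alpha>0$. For a bounded level set, a Lipschitz gradient and an Armijo or Wolfe search, they proved that

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{3}$$

No bound on $B_k$ is needed. Consequently, a BFGS counterexample whose gradients stay away from zero cannot be a run of the cautious method.

Equation (3) provides one stationary limit point and says nothing about the others. Stronger conclusions have been reached by changing the method. For example, Mannel [9] obtained $\lim\|g_k\|=0$ for a limited memory method with a modified cautious rule. To our knowledge, it has not been decided whether Equation (2) itself has this property.

In 2020, Qu, Ding and Wang [10] used Equation (2) in a trust region method with radius $\|g_k\|^\gamma$. Their method searches along rejected steps, following Nocedal and Yuan [11]. It also uses a nonmonotone reference value [12,13] and a multidimensional filter [14]. They state Equation (3) under the assumption that $\{B_k\}$ is bounded. Some filter methods make every limit point stationary [15], and this one looks especially favorable, because its radius forbids long trial steps from nearly stationary points.

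We show that neither method has the stronger property. Theorem 1 treats both methods and every $\alpha>0$ with a $C^2$ function. Theorem 2 treats the Li–Fukushima method and $\alpha\ge2$ with a polynomial. The idea of prescribing a self-similar BFGS orbit and then interpolating it is due to Dai and Mascarenhas [3–6]. The new feature here is that the matrix is updated only at nearly stationary points. The cautious test then freezes it during excursions to points with large gradient.

Section 2 states the algorithms. Section 3 establishes what does hold for the trust region method and constructs the first example. Section 4 gives the polynomial example, and Section 5 concludes.

## 2. The Algorithms

Fix an integer $N\ge0$ and a sequence of weights $\eta_k\in[0,1]$. Define

$$F_k=\max_{0\le i\le\min\{k,N\}}f_{k-i},\qquad R_k=\eta_kF_k+(1-\eta_k)f_k,\qquad m_k(d)=g_k^Td+\tfrac12d^TB_kd.$$

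**Algorithm 1.** The filter and nonmonotone trust region method of [10].

**Step 0.** Choose $x_0$, a symmetric positive definite $B_0$, $\varepsilon,\alpha>0$, $\gamma,\mu_1\in(0,1)$ and $0<c_1<\frac12<c_2<1$. Let $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Let $d_k$ minimize $m_k(d)$ subject to $\|d\|\le\Delta_k$, where $\Delta_0=\|g_0\|$ and $\Delta_k=\|g_k\|^\gamma$ for $k\ge1$.

**Step 3.** Compute $\hat\rho_k=\big(R_k-f(x_k+d_k)\big)/\big(F_k-f_k-m_k(d_k)\big)$.

**Step 4.** If $\hat\rho_k\ge\mu_1$, or if $0<\hat\rho_k<\mu_1$ and the filter accepts $x_k+d_k$, let $\lambda_k=1$. Otherwise, find $\lambda_k>0$ such that

$$R_k+c_2\lambda_kg_k^Td_k\le f(x_k+\lambda_kd_k)\le R_k+c_1\lambda_kg_k^Td_k.\tag{4}$$

**Step 5.** Let $x_{k+1}=x_k+\lambda_kd_k$, apply Equation (2), increase $k$ and return to Step 1.

**Algorithm 2.** The line search method of [8].

Choose $x_0$, $B_0$, $\varepsilon$ and $\alpha$ as above, and $0<c_1<c_3<1$. While $g_k\ne0$, let $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\lambda_kd_k$, and apply Equation (2). The Armijo version backtracks until the first of the inequalities

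$$f_{k+1}\le f_k+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_3g_k^Ts_k\tag{5}$$

holds. The Wolfe version requires both.

**Remark 1.** Every line search is assumed to return $\lambda_k=1$ when this value is admissible. The stopping tolerance is zero, as is usual in asymptotic analysis. The radius in [10] has an additional factor $c^p$, but $p$ is reset to zero in every iteration. The requirement $\hat\rho_k>0$ for filter steps is the one used in the analysis of [10].

The following assumptions are used for the positive result.

**Assumption 1.** *The level set $\{x:f(x)\le f_0\}$ is bounded, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.*

**Assumption 2.** *We have $\bar\eta=\sup_k\eta_k<1$. For each $\delta>0$, the filter accepts only finitely many points whose gradient has norm at least $\delta$.*

**Remark 2.** The filter of [14] accepts a gradient $g$ if, for every stored gradient $g'$, some component satisfies $|g^i|\le|g'^i|-\gamma_g\|g'\|$. If no entry is discarded, two accepted gradients of norm at least $\delta$ are at least $\gamma_g\delta$ apart. Under Assumption 1, there are only finitely many of them. Our examples do not depend on the choice of filter.

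## 3. Convergence Analysis

The convergence theorem of [10] can be strengthened in two separate directions. Part (a) below adapts the argument of [8].

**Proposition 1.** *Let Assumptions 1 and 2 hold for an infinite run of Algorithm 1.*

*(a) Equation (3) holds without any bound on $\{B_k\}$.*

*(b) If $\{B_k\}$ and $\{\lambda_k\}$ are bounded, then $\lim\|g_k\|=0$.*

**Proof.** Every step satisfies $f_{k+1}\le R_k\le F_k$. Hence $F_k$ is nonincreasing and convergent, and $g_k$ and $d_k$ are bounded. Induction on $i$ gives $F_k-f_{k+i}\ge(1-\bar\eta)^i(F_k-f_k)$. Therefore

$$F_k-F_{k+N}\ge(1-\bar\eta)^N(F_k-f_k).$$

It follows that $F_k-f_k\to0$ and $R_k-f_{k+1}\to0$.

The trial step solves $(B_k+\mu I)d_k=-g_k$ with $\mu\ge0$, where $\mu=0$ unless $\|d_k\|=\Delta_k$. Thus $|g_k^Td_k|\ge d_k^TB_kd_k$. If $\hat\rho_k\ge\mu_1$, this gives $R_k-f_{k+1}\ge\frac12\mu_1|g_k^Td_k|$.

If the line search is used, the left inequality in Equation (4), the bound $R_k\ge f_k$ and the Lipschitz condition give $\lambda_k\ge2(1-c_2)|g_k^Td_k|/(L\|d_k\|^2)$. The right inequality gives $R_k-f_{k+1}\ge c_1\lambda_k|g_k^Td_k|$. We conclude that

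$$g_k^Td_k\to0\quad\text{along the iterations that are not filter acceptances.}\tag{6}$$

Comparison with the Cauchy point also gives

$$|g_k^Td_k|\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}.\tag{7}$$

(a) Suppose that $\|g_k\|\ge\delta>0$ for all $k$. There are then finitely many filter acceptances. If there are also finitely many updates, Equations (6) and (7) contradict each other.

Otherwise, we use Theorem 2.1 of Byrd and Nocedal [16]. It implies the following for an infinite sequence of BFGS updates of a positive definite matrix. If $y^Ts/\|s\|^2$ is bounded below by a positive constant and $\|y\|^2/y^Ts$ is bounded above, then there are $\beta_1,\beta_2>0$ such that infinitely many updates satisfy $s^TBs\ge\beta_1\|s\|^2$ and $\|Bs\|\le\beta_2\|s\|$.

The hypotheses follow from Equation (2) and Assumption 1. At these updates, $\|d_k\|\ge\min\{\Delta_k,\delta/\beta_2\}$ and $|g_k^Td_k|\ge\beta_1\|d_k\|^2$. This contradicts Equation (6).

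(b) Suppose that $\|g_{k+1}\|\ge\delta$ for infinitely many $k$. Only finitely many of these iterations are filter acceptances. Since $\|g_{k+1}\|\le\|g_k\|+L\lambda_k\Delta_k$, the corresponding $\|g_k\|$ are bounded away from zero. Equations (6) and (7) again contradict each other. □

We now show that the two improvements cannot be combined. We first construct points $x_k=(u_k,v_k)$, gradients $g_k=(p_k,q_k)$ and matrices $B_k$, and then interpolate them. The steps will be almost horizontal, while the large gradients will be almost vertical.

Fix $\varepsilon,\alpha>0$ and $\gamma,c_3\in(0,1)$. Choose $\beta\in(0,\alpha]$ and even integers $a,r\ge4$ such that

$$(1+\beta)\gamma<1,\qquad\alpha<r/a<(1+\beta)\alpha.\tag{8}$$

Let $\Lambda=16^r$, and choose an even integer $M\ge2$ such that

$$2\Lambda\,16^{-m}<(16^{-m}/m)^\gamma\quad\text{for all }m\ge M.\tag{9}$$

The run consists of cycles $j=J,J+1,\dots$, where $J$ is sufficiently large in terms of these constants. The letters $c$ and $C$ denote positive constants independent of $k$, $j$ and $J$. Put

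$$\delta_j=16^{-aj},\qquad\nu_j=\Lambda^{-j}=\delta_j^{r/a},\qquad\kappa_j=\frac{j^2}{(j+1)^2},\qquad z_j=(1,\delta_j^\beta)^T.$$

Let $w_j\in\mathbb R^2$ have second component $\sqrt{\kappa_j(\Lambda\|z_j\|^2-1)}$, with its first component determined by $w_j^Tz_j=\kappa_j\|z_j\|^2$. Define

$$V_j=I-\frac{z_jz_j^T}{\|z_j\|^2}+\frac{w_jw_j^T}{w_j^Tz_j}.$$

Then $(V_j)_{22}=\Lambda$ and $\det V_j=\kappa_j$. As $j\to\infty$,

$$w_j-z_j\to\begin{pmatrix}0\\\sqrt{\Lambda-1}\end{pmatrix},\qquad V_j\to\begin{pmatrix}1&\sqrt{\Lambda-1}\\\sqrt{\Lambda-1}&\Lambda\end{pmatrix}.\tag{10}$$

Finally, let

$$\theta_j=\sum_{i\ge j}\frac{\nu_{i+1}(V_i)_{12}}i,\qquad S_j=\begin{pmatrix}1/j&0\\-\theta_j/\nu_j&1/\nu_j\end{pmatrix},\qquad A_j=\nu_jS_j^TS_j.$$

We have $|\theta_j|\le C\nu_j$. The positive definite matrix $A_j$ is determined by

$$(A_j)_{22}=1/\nu_j,\qquad(A_j)_{12}=-\theta_j/\nu_j,\qquad\det A_j=1/j^2.\tag{11}$$

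For real $\sigma$ and $q$, there is exactly one pair $(s,g)$ with $A_js=-g$ in which $s$ has first component $\sigma$ and $g$ has second component $q$. It is

$$s=(\sigma,\ \theta_j\sigma-\nu_jq)^T,\qquad g=(-\nu_j\sigma/j^2-\theta_jq,\ q)^T,\tag{12}$$

and it satisfies $S_js=(\sigma/j,-q)^T$.

**Lemma 1.** *Take $\sigma=\delta_j$ and $q=-\delta_j^{1+\beta}/j$ in Equation (12), and let $y=(\nu_j\delta_j/j)S_j^Tw_j$. Then $y^Ts=\kappa_js^TA_js$, and the BFGS update of $A_j$ with $(s,y)$ is $A_{j+1}$. The second component $q_j^+$ of $g+y$ and the first component $\sigma_j^+$ of $-A_{j+1}^{-1}(g+y)$ satisfy*

$$q_j^+=\big(\sqrt{\Lambda-1}+o(1)\big)\delta_j/j,\qquad\sigma_j^+=\big(\Lambda-1+o(1)\big)\delta_j.$$

**Proof.** We have $S_js=(\delta_j/j)z_j$. This gives the first identity and shows that the updated matrix is $\nu_jS_j^TV_jS_j$. Its $(2,2)$ entry is $\Lambda/\nu_j=1/\nu_{j+1}$, and its determinant is $\kappa_j/j^2=1/(j+1)^2$. Its $(1,2)$ entry is

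$$(V_j)_{12}/j-\Lambda\theta_j/\nu_j=-\theta_{j+1}/\nu_{j+1}.$$

By Equation (11), it equals $A_{j+1}$. Moreover,

$$g+y=\frac{\nu_j\delta_j}jS_j^T(w_j-z_j),\qquad-S_jA_{j+1}^{-1}(g+y)=-\frac{\delta_j}jV_j^{-1}(w_j-z_j).$$

The two estimates now follow from Equation (10). □

Let $\xi_m=(-16)^{-m}$. Cycle $j$ consists of the following iterates, in this order. Each is assigned an offset $o_k$ and a number $q_k$.

1. There are $2^j$ *outer points*, at which $(o_k,q_k)$ alternates between $(\xi_M,1)$ and $(-\xi_M,-1)$, beginning with the former.
2. The *inward points* have $(o_k,q_k)=(-\xi_m,-\xi_m/m)$ for $m=M+1,\dots,aj-1$.
3. The *update point* has $(o_k,q_k)=(0,-\delta_j^{1+\beta}/j)$.
4. The *exit point* has $(o_k,q_k)=(\delta_j,q_j^+)$.
5. The *outward points* have $(o_k,q_k)=(\xi_m,\xi_m/m)$ for $m=aj-r,aj-r-1,\dots,M+1$.

Number the iterates consecutively, giving the first point of cycle $J$ the index $k=2$. In cycle $j$, define

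$$u_k=4\cdot16^{-j}+o_k+\pi_k.\tag{13}$$

Here $\pi_k=i\,64^{-j}$ at the $i$th outer point, $\pi_k=\sigma_j^+-(\Lambda-1)\delta_j=o(\delta_j)$ at the first outward point, and $\pi_k=0$ elsewhere. In particular, $|\pi_k|\le32^{-j}$.

Let $B_k=A_j$ in parts 1–3 and $B_k=A_{j+1}$ in parts 4–5. Define $s_k$ and $g_k$ by Equation (12) for this matrix, using $q_k$ and $\sigma_k=u_{k+1}-u_k$. Set $v_2=0$, $x_{k+1}=x_k+s_k$ and

$$b_k=-g_k^Ts_k>0.$$

Since $\xi_{aj-r}=\Lambda\delta_j$, the exit point has $\sigma_k=\sigma_j^+$. Its gradient is therefore the vector $g+y$ of Lemma 1.

For $k$ in cycle $j$, define the scale $\ell_k=\max\{|o_k|,\delta_j\}=16^{-n_k}$, so that $M\le n_k\le aj$. The list above gives

$$\tfrac1{16}\ell_k\le\ell_{k+1}\le\Lambda\ell_k,\qquad\ell_k\le|\sigma_k|\le\Lambda\ell_k,\qquad|q_k|\le C\ell_k/n_k.\tag{14}$$

Except at update points, it also gives

$$\|g_k\|\ge|q_k|\ge\ell_k/n_k\ge\delta_j/(aj).\tag{15}$$

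Equations (12) and (14) imply

$$|p_k|+|v_{k+1}-v_k|\le C\nu_j\ell_k,\qquad b_k+|g_{k+1}^Ts_k|\le C\nu_j\ell_k^2,\qquad\|s_k\|\le2\Lambda\ell_k.\tag{16}$$

**Lemma 2.** *If $J$ is sufficiently large, then for every $k\ge2$, Equation (2) holds, $\|s_k\|<\|g_k\|^\gamma$, and $g_{k+1}^Ts_k\ge c_3g_k^Ts_k$.*

**Proof.** Let $k$ belong to cycle $j$.

Case 1: $k$ is the update point. Lemma 1 and Equation (16) give

$$\frac{y_k^Ts_k}{\|s_k\|^2}\ge\frac{c\,\delta_j^{r/a}}{j^2}.$$

Since $r/a>\beta$, we also have $\delta_j^{1+\beta}/j\le\|g_k\|\le C\delta_j^{1+\beta}$. By Equation (8), the cautious test is passed and $\|s_k\|<\|g_k\|^\gamma$ for large $j$. Lemma 1 shows that the update produces $B_{k+1}$. Finally, $g_{k+1}^Ts_k=(1-\kappa_j)g_k^Ts_k$, and $1-\kappa_j\le c_3$ for large $j$.

Case 2: $k$ is any other point. Equations (14)–(16) and $\alpha<r/a$ give, for large $j$,

$$\frac{y_k^Ts_k}{\|s_k\|^2}\le C\delta_j^{r/a}<\varepsilon\Big(\frac{\delta_j}{aj}\Big)^\alpha\le\varepsilon\|g_k\|^\alpha.$$

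The update is skipped, in agreement with $B_{k+1}=B_k$. The radius bound follows from Equations (9), (15) and (16). Writing $B_k=A_i$, we obtain

$$g_{k+1}^Ts_k=-s_{k+1}^TA_is_k=-\nu_i\big(\sigma_k\sigma_{k+1}/i^2+q_kq_{k+1}\big).$$

Unless $k$ is the exit point, both products are negative, because the signs alternate. At the exit point, the expression in parentheses equals

$$\big(-17\Lambda(\Lambda-1)+\Lambda\sqrt{\Lambda-1}/a+o(1)\big)\delta_j^2/j^2<0.$$

Thus $g_{k+1}^Ts_k>0$ throughout Case 2. □

**Lemma 3.** *Let $J$ be sufficiently large, let $2\le k<l$ with $k$ in cycle $j$, and put $h=|u_k-u_l|$.*

*(a) We always have $h\ge\delta_j/2$.*

*(b) We have $h\ge64^{-j}$, unless both points lie in parts 2–5 of cycle $j$.*

*(c) If $o_k\ne o_l$ or $q_k\ne q_l$, then $h\ge\frac14\max\{\ell_k,\ell_l\}$.*

**Proof.** If $o_k\ne o_l$ and $\max\{|o_k|,|o_l|\}=16^{-m}$, then

$$\tfrac{15}{16}16^{-m}\le|o_k-o_l|\le2\cdot16^{-m}.$$

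Suppose first that $l$ lies in a later cycle. The first terms of Equation (13) differ by a number $e$ between $\frac{15}416^{-j}$ and $4\cdot16^{-j}$. Treating $m\ge j$ and $m<j$ separately, we see that the smaller of $e$ and $|o_k-o_l|$ is at most $8/15$ of the larger. The terms $\pi_k$ and $\pi_l$ contribute at most $2\cdot32^{-j}$. Hence

$$h\ge\tfrac13\max\{e,|o_k-o_l|\}.$$

Now suppose that both points lie in cycle $j$. Equal offsets occur only at outer points, and then $h\ge64^{-j}$. For distinct offsets, $h\ge\frac12\max\{|o_k|,|o_l|\}\ge\frac12\delta_j$. If an outer point is involved, this bound is $\frac1216^{-M}\ge64^{-j}$.

This proves (a) and (b). It also proves (c) for distinct offsets, because $\max\{\ell_k,\ell_l\}=\max\{|o_k|,|o_l|,\delta_j\}$. If $o_k=o_l$ but $q_k\ne q_l$, one of the points is an update or exit point. Then $\max\{\ell_k,\ell_l\}=\delta_j$, and (c) follows from (a). □

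From now on, $J$ is fixed.

**Lemma 4.** *Two iterates can be placed before $x_2$ so that $B_0=I$ and, for $k=0,1$, Equation (2) holds, $B_ks_k=-g_k\neq0$ and $\|s_k\|\le\Delta_k$. The points $x_0$ and $x_1$ are distinct and have positive distance from $\{x_k:k\ge2\}$.*

**Proof.** By Equation (11), $A=A_J$ has one eigenvalue above one and one below one. There are therefore two linearly independent unit vectors $e$ with $e^TA^{-1}e=1$. For either of them, take a nonzero $s_0\perp e$.

The matrix $A-As_0s_0^TA/(s_0^TAs_0)$ is symmetric and annihilates $s_0$, so it is a multiple of $ee^T$. Applying it to $A^{-1}e$ shows that it equals $ee^T$. Thus $A$ is the BFGS update of $I$ with the pair $(s_0,As_0)$.

Put $g_0=-s_0$, $g_1=(A-I)s_0$, $B_1=A$ and $s_1=(A^{-1}-I)s_0$. Since $A^{-1}-I$ is invertible, we can choose $e$ and the sign of $s_0$ so that $g_2^Ts_1<0$. Define $x_1=x_2-s_1$ and $x_0=x_1-s_0$.

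Now let $\|s_0\|$ be small. The cautious test is passed at $k=0$. It fails at $k=1$, because $y_1^Ts_1=g_2^Ts_1+O(\|s_0\|^2)<0$. Moreover, $\|s_0\|=\|g_0\|$ and $\|s_1\|\le\|A^{-1}\|\|g_1\|\le\|g_1\|^\gamma$. The vectors $s_0$, $s_1$ and $s_0+s_1=A^{-1}s_0$ are small and nonzero, so the last claim follows from Lemma 3(a). □

Define $b_0$ and $b_1$ by the same formula as the other $b_k$.

**Lemma 5.** *Let $N\ge0$, and let $\{\phi_k\}$ be any real sequence satisfying*

$$|\phi_{k+1}-\phi_k|\le\sum_{i=0}^{\min\{k,N\}}b_{k-i}.\tag{17}$$

*There is $f\in C^2(\mathbb R^2)$, equal to $\|x\|^2$ outside a ball, with $f(x_k)=\phi_k$ and $\nabla f(x_k)=g_k$ for all $k$.*

**Proof.** We use the following case of Whitney's extension theorem [17]. Let $E\subset\mathbb R^2$ be compact. Suppose that $\phi:E\to\mathbb R$ and $G:E\to\mathbb R^2$ satisfy, uniformly as $\|x'-x\|\to0$,

$$\phi(x')-\phi(x)-G(x)^T(x'-x)=o(\|x'-x\|^2),\qquad G(x')-G(x)=o(\|x'-x\|).\tag{18}$$

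Then some $C^2$ function on $\mathbb R^2$ has value $\phi$, gradient $G$ and zero Hessian on $E$.

We verify Equation (18) on the iterates. Let $k<l$ with $\|x_k-x_l\|\to0$. By Lemmas 3 and 4, $k$ lies in a cycle $j\to\infty$. Put $h=|u_k-u_l|\le\|x_k-x_l\|$. Constants may now depend on $N$.

By Lemma 3(c) and Equation (14),

$$|q_k-q_l|\le Ch/|\log h|.\tag{19}$$

Equations (14), (16) and (17) show that every sufficiently late iterate $t$ in cycle $i$ satisfies $|\phi_{t+1}-\phi_t|\le C\nu_i\ell_t^2$.

Case 1: $h\ge64^{-j}$. Cycle $i$ has at most $C2^i$ points, and $\nu_i\le2^{-16i}$. Therefore

$$|\phi_k-\phi_l|+|v_k-v_l|+|p_k|+|p_l|\le C\sum_{i\ge j}2^i\nu_i\le C2^{-15j}\le C8^{-j}h^2.$$

The numbers $q_k$ and $q_l$ are bounded.

Case 2: $h<64^{-j}$. By Lemma 3(b), both points lie in parts 2–5 of cycle $j$. Their offsets differ, so $\max\{\ell_k,\ell_l\}\le4h$. In these parts, the scales first decrease and then increase, and each power of $16$ occurs at most twice. Summing geometric series gives

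$$|\phi_k-\phi_l|\le C\nu_jh^2,\qquad|v_k-v_l|+|p_k|+|p_l|\le C\nu_jh,\qquad|q_k|+|q_l|\le Ch.$$

In both cases, these bounds and Equation (19) give Equation (18), with either point as the base point. The data are bounded and uniformly continuous. They extend to the compact closure $E$ of the iterates, and Equation (18) passes to the limit. Apply Whitney's theorem, and use a smooth cutoff to join the extension to $\|x\|^2$ away from $E$. □

**Theorem 1.** *(Nonstationary Limit Points) Fix any admissible values of the scalar parameters, including any $\varepsilon,\alpha>0$, in one of the following methods:*

- *Algorithm 1, with $B_0=I$, any $N$, any prescribed weights $\{\eta_k\}$ and any filter;*
- *Algorithm 2 with the Armijo search and $B_0=I$;*
- *Algorithm 2 with the Wolfe search and a suitably chosen positive definite $B_0$.*

*There are a coercive $f\in C^2(\mathbb R^2)$ with bounded Hessian and a starting point for which the run is infinite, every step is $s_k=-B_k^{-1}g_k$, and*

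$$\#\{k\le K:\|g_k\|<1\}=O(\log^2K).\tag{20}$$

*Moreover, there are two points with gradient norm one such that, along a set of indices of density one, the distance from $x_k$ to this pair tends to zero.*

**Proof.** For Algorithm 1, define $\phi_0=0$ and $\phi_{k+1}=R_k-\frac12b_k$, where $F_k$ and $R_k$ are formed from $\phi_0,\dots,\phi_k$. Since $R_k\ge\phi_k$, we have $\phi_k-\phi_{k+1}\le\frac12b_k$. Consequently,

$$\phi_{k+1}-\phi_k\le F_k-\phi_k\le\tfrac12\sum_{i=1}^{\min\{k,N\}}b_{k-i}.$$

Thus Equation (17) holds. Let $f$ be given by Lemma 5.

Suppose that the algorithm has reached $(x_k,B_k)$. By Lemmas 2 and 4, the unconstrained minimizer $s_k$ of the model is feasible, so $d_k=s_k$. Since $c_1<\frac12<c_2$, the unit step satisfies Equation (4). Every branch of Step 4 therefore produces $x_{k+1}$, and Equation (2) produces $B_{k+1}$. By induction, the algorithm follows the construction.

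For Algorithm 2, take any $\gamma\in(0,1)$ and use $\phi_{k+1}=\phi_k-b_k$. The first inequality in Equation (5) holds for every $k$. By Lemma 2, the second holds for $k\ge2$, so the Wolfe version may be started from $(x_2,B_2)$.

The first $K$ iterates meet $O(\log K)$ cycles, and cycle $j$ has $O(j)$ points that are not outer points. Outer points have $|q_k|=1$, which proves Equation (20). By Equation (16), $v_k$ converges to some $v_*$ and $p_k\to0$. The outer points therefore accumulate exactly at $(\pm16^{-M},v_*)$, where $\nabla f=(0,\pm1)^T$. □

**Remark 3.** The example satisfies Assumption 1, and it is valid in particular under Assumption 2. Its matrices are unbounded by Equation (11), as Proposition 1(b) requires. It therefore does not contradict the theorem of [10]. Adding squares of further variables, started at zero, extends it to every $n\ge2$.

## 4. An Explicit Polynomial Example

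For analytic functions, bounded sequences generated with Wolfe steps and a uniform angle condition converge to a single point [18]. One might hope that the cautious test can replace the angle condition. For $\alpha\ge2$, it cannot.

**Theorem 2.** *(Polynomial Objective) Let $\varepsilon>0$ and $\alpha\ge2$. There are a coercive polynomial $f$ of degree $14$ on $\mathbb R^3$ and a point $x_0$ with the following properties. Starting from $B_0=I$, the iteration $x_{k+1}=x_k-B_k^{-1}g_k$ with Equation (2) satisfies*

$$g_{k+1}^Ts_k=0,\qquad f_{k+1}\le f_k+0.16\,g_k^Ts_k\quad\text{for all }k.\tag{21}$$

*It has exactly six limit points, four of which are nonstationary. In particular, it is the run of Algorithm 2 for every $c_1\le0.16$, with an Armijo, Wolfe or strong Wolfe search.*

**Proof.** We first work in coordinates $(u,z,v)$ and normalize the initial matrix at the end. Let $D=\operatorname{diag}(-1,\frac12,\frac14)$, and take the data in Table 1. Its last row has $x_3=Dx_0$ and $g_3=\frac14D^{-1}g_0$.

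**Table 1.** One period of the polynomial example.

| $k$ | $x_k$ | $g_k$ | Value | $s_k$ | $b_k=-g_k^Ts_k$ |
|---|---|---|---|---|---|
| 0 | $(37,58,16)$ | $(16,16,0)$ | 464 | $(-8,-8,-8)$ | 256 |
| 1 | $(29,50,8)$ | $(16,32,-48)$ | 416 | $(-72,-24,-8)$ | 1536 |
| 2 | $(-43,26,0)$ | $(-1,13,-30)$ | 169 | $(6,3,4)$ | 87 |
| 3 | $(-37,29,4)$ | $(-4,8,0)$ | 116 | | |

*The orbit.* Put

$$B_0=\frac13\begin{pmatrix}4&2&0\\2&13&-9\\0&-9&9\end{pmatrix},\qquad B_1=B_2=B_3=\frac13\begin{pmatrix}1&-1&0\\-1&13&-18\\0&-18&36\end{pmatrix}.$$

Direct multiplication gives $B_ks_k=-g_k$ and $g_{k+1}^Ts_k=0$ for $k=0,1,2$. With $y_0=(0,16,-48)^T$, it also gives

$$B_1=B_0-\frac{g_0g_0^T}{256}+\frac{y_0y_0^T}{256}=\frac14D^{-1}B_0D^{-1}.$$

For $j\ge0$ and $i=0,1,2$, define

$$x_{3j+i}=D^jx_i,\qquad g_{3j+i}=4^{-j}D^{-j}g_i,\qquad B_{3j+i}=4^{-j}D^{-j}B_iD^{-j}.$$

This is a unit step iteration in which the BFGS update is applied exactly when $3$ divides $k$. It satisfies $g_{k+1}^Ts_k=0$ and, for $k=3j+i$, also $y_k^Ts_k=b_k=4^{-j}b_i$.

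*The polynomial.* Write $x_i=(u_i,z_i,v_i)$ for $i=0,1,2$. The numbers $u_i^2$ are distinct, and $u_iz_i\ne0$. Let

$$P(u,z,v)=v\,\omega(u^2)+z^2\chi(u^2).$$

Choose $\omega$, of degree at most two, so that $\partial_vP(x_i)$ is the third component of $g_i$. The second component then prescribes $\chi(u_i^2)$, and the first prescribes $\chi'(u_i^2)$. Hermite interpolation gives such a $\chi$ of degree at most five.

The identity $P=v\,\partial_vP+\frac12z\,\partial_zP$ yields the values in Table 1. Since $P(Dx)=\frac14P(x)$, we have $\nabla P(x_k)=g_k$ for all $k$. The ratios of the decrease to $b_k$ repeat with period three. They are $48/256$, $247/1536$ and $53/87$, and all exceed $0.16$.

To obtain coercivity, choose $\psi$ of degree at most two with $\psi(u_i^2)=v_i/z_i^2$, and define

$$\Pi=\prod_{i=0}^2(u^2-u_i^2),\qquad Q=v-z^2\psi(u^2),\qquad\Phi=P+Q^2+(1+Tz^2)\Pi^2.$$

Both $\Pi$ and $Q$ vanish at every iterate. Hence $\Phi$ and $P$ have the same values and gradients there.

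As a polynomial in $u$, $\chi+\omega\psi$ has degree at most ten. At the zeros of $\Pi$, it takes the positive values $P(x_i)/z_i^2$. Since $\Pi^2$ has degree twelve, a large $T$ gives $\chi+\omega\psi+T\Pi^2\ge c>0$ on $\mathbb R$. Using $P=\omega Q+z^2(\chi+\omega\psi)$, we obtain

$$\Phi\ge cz^2+\tfrac12Q^2+\Pi^2-\tfrac12\omega^2.$$

Here $\omega^2$ has degree at most eight in $u$. On a level set of $\Phi$, the quantities $u$, $z$ and $Q$ are therefore bounded, and so is $v$. Thus $\Phi$ is coercive, and its degree is $14$.

*The cautious test.* Let $\tau>0$ solve $\varepsilon(280\tau)^{\alpha/2}=1$, and set

$$f(\tilde x)=\tau\,\Phi\big(\tau^{-1/2}B_0^{-1/2}\tilde x\big).$$

The change of variables $\tilde x=\sqrt\tau B_0^{1/2}x$ replaces $B_k$ by $B_0^{-1/2}B_kB_0^{-1/2}$, so the initial matrix becomes $I$. It preserves unit steps, BFGS updates and Equation (21). In the old coordinates, the test in Equation (2) reads

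$$\frac{b_k}{|s_k|^2}\ge\Big(\frac{|g_k|_*^2}{280}\Big)^{\alpha/2},\tag{22}$$

where, for $t=(t_1,t_2,t_3)^T$,

$$\begin{aligned}|t|^2&=t^TB_0t=\tfrac13(2t_1+t_2)^2+t_2^2+3(t_3-t_2)^2,\\|t|_*^2&=t^TB_0^{-1}t=\tfrac34t_1^2+\big(t_2+t_3-\tfrac12t_1\big)^2+\tfrac13t_3^2.\end{aligned}$$

Put $w=(-\frac12)^j$.

Case 1: $k=3j$. We have

$$|g_k|_*^2=b_k(1-w+w^2),\qquad|s_k|^2=64\Big(\tfrac13(2+w)^2+w^2+3(|w|-w^2)^2\Big).$$

For $j=0$, the product $|s_k|^2(1-w+w^2)$ equals $256$. For $j\ge1$, we have $-\frac12\le w\le\frac14$, and the product is at most $136\cdot\frac74=238$. Hence $|g_k|_*^2/280<b_k/|s_k|^2$. Since $|g_k|_*^2\le256$ and $\alpha\ge2$, Equation (22) holds.

Case 2: $k=3j+1$ or $k=3j+2$. The third component of $g_k$ is $-48$ or $-30$. Thus $|g_k|_*^2\ge300$, and the right side of Equation (22) exceeds one. The left side is at most one, because

$$|s_{3j+1}|^2\ge\tfrac13132^2>1536,\qquad|s_2|^2=87,\qquad|s_{3j+2}|^2\ge\tfrac13(10.5)^2>\tfrac{87}4\quad(j\ge1).$$

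The update is therefore skipped, as required.

In the old coordinates, the limit points are $(\pm37,0,0)$, $(\pm29,0,0)$ and $(\pm43,0,0)$. By continuity, the gradients of $\Phi$ at these points are $0$, $(0,0,-48)^T$ and $(0,0,-30)^T$, respectively. □

## 5. Conclusions

We have determined whether the cautious BFGS formula makes every limit point stationary. The findings are as follows.

(1) For $C^2$ functions, the lower limit in the theorem of Li and Fukushima cannot be replaced by a limit, whatever the values of $\varepsilon$ and $\alpha$. The gradient can stay large on a set of iterations of density one.

(2) For the method of Qu, Ding and Wang under Assumptions 1 and 2, one may remove the bound on the matrices. Alternatively, with bounded step lengths, one may keep that bound and obtain the full limit. One cannot do both.

(3) For the line search method with $\alpha\ge2$ and $c_1\le0.16$, nonstationary limit points occur even for a coercive polynomial, the identity as initial matrix, and unit strong Wolfe steps.

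The examples are specially constructed and use exact arithmetic, so they say nothing about typical behavior. A positive gradient tolerance would stop each run, in agreement with Equation (3). We have not decided whether analytic examples exist for Algorithm 2 with $\alpha<2$, or for Algorithm 1.
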